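# On the Gap Between Simulated Annealing and Random-Start Local Search for the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaillet showed that, on a fixed instance, local search with repeated random starts eventually becomes at least as likely as simulated annealing to have found an optimal solution. This note shows how far the comparison can be reversed before that time. For infinitely many $m$, we construct a metric traveling salesman instance on $m$ cities that separates the two algorithms under 2-opt moves. With high probability, annealing with the schedule $c/\log(t+1)$, for fixed $c\ge16$, finds an optimal tour in polynomial time, while the best of $e^{\Omega(m)}$ random-start descents is too long by a factor $\Omega(\sqrt m)$. Up to a constant, no larger factor is possible. The result covers best improvement, first improvement, and descent with level moves, provided that the neighborhood is scanned in a fresh random order at each move. With other parameters, the construction shows that Jaillet's threshold can be as large as a fixed power of the number of tours.

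**Keywords:** Simulated Annealing, Random-Start Local Search, Traveling Salesman Problem, 2-Opt, Lower Bounds

## 1 Introduction

Consider $m$ cities whose distances satisfy the triangle inequality. Let $\Omega$ be the set of the $n=(m-1)!/2$ tours. Let $\phi(\omega)$ be the length of a tour $\omega$, $\phi^*$ the optimal length, and $h=\max\phi-\phi^*$.

We use the 2-opt neighborhood. Given an orientation of the tour, a *move* exchanges two non-adjacent edges $x\to x'$ and $y\to y'$ for the edges $xy$ and $x'y'$. Every tour has $d=m(m-3)/2$ moves, and a given edge is added by at most two of them. A sequence of moves that never increases the length is an *only-down path*.

Jaillet [7] compared random-start local search with simulated annealing on an arbitrary finite problem. He proved, under general conditions, that the former has at least as large a probability of success at all times beyond a threshold $N_0$. A similar theorem is due to Ferreira and Žerovnik [3]. One may hope to improve this to a polynomial threshold, at least on a structured problem and if local search is only asked for a rough approximation. We show that for the metric traveling salesman problem this fails by the largest possible approximation factor, up to a constant.

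### 1.1 Random-start 2-opt

The algorithm $\mathcal{RRS}$ performs independent descents from uniformly random tours and keeps the best tour seen. Before each move of a descent, the $d$ moves are put in a fresh uniformly random order. We consider three rules:

- **(i)** Among the moves that decrease the length the most, take the first.
- **(ii)** Take the first move that decreases the length.
- **(iii)** Take the first move that does not increase the length.

Rules (i) and (ii) are the two implementations named in [7], and they stop at a local minimum. Rule (iii) is annealing at temperature zero with the rejected moves omitted. We allow it to run for any number of moves.

Hougardy, Zaiser and Zhong [6, Theorem 1] proved that every 2-opt local minimum $\omega$ of a metric instance satisfies
$$\phi(\omega)\le\sqrt{m/2}\;\phi^*,\tag{1}$$
and that this bound is tight. Lower bounds of the same order appear in [1, 10]. These examples exhibit one bad local minimum, from which the algorithm is assumed to start. They do not say whether a descent from a random tour ends anywhere near it. We are not aware of a published bound of order $\sqrt m$ for random starts. The corresponding distinction for annealing is discussed in [2].

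### 1.2 Simulated annealing

The algorithm $\mathcal{SA}$ is the classical member of the family studied in [7]. It starts from a uniformly random tour. Its $t$-th attempt proposes a uniformly random move $\omega\to\omega'$ and accepts it with probability
$$\exp\big(-[\phi(\omega')-\phi(\omega)]^+/T_t\big),\qquad T_t=c/\log(t+1).$$
The convergence theory for this schedule is in [4]. Meer [9], following Wegener's work on spanning trees [12], gave traveling salesman instances that annealing solves in polynomial time. His comparison is with a fixed temperature and concerns exact optimization.

### 1.3 Elementary steps and the threshold

We count time as in [7]. Examining a move costs one step, and drawing a random tour costs $r$ steps, where we assume $1\le r\le m^2$. An algorithm succeeds when it visits an optimal tour. The threshold $N_0$ is the least integer such that, for every $N\ge N_0$, $\mathcal{RRS}$ is at least as likely as $\mathcal{SA}$ to succeed in less than $N$ steps.

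Our main results are Theorem 1 and Corollary 1, at the end of Section 2.

## 2 Analysis of the algorithms

Throughout, $\gamma=1/800$ and $\eta=\gamma/50$. The parameters are an even integer $q\ge q_0$ and an integer $s\ge q^2$, where $q_0$ is a sufficiently large even absolute constant. We put
$$K=q^2s,\qquad m=2Ks=2q^2s^2,\qquad p=\frac1{qs^2},\qquad g=\frac{\eta^2qm}{8}.$$

### 2.1 The instances

Divide the cities into two *sides* $L$ and $R$, each made of $K$ *clusters* of $s$ cities. Let $R_0$ be the union of $K/4$ clusters of $R$, and let $R_1=R\setminus R_0$. An edge between $L$ and $R$ is a *cross edge*. The $s^2$ cross edges between two given clusters form a *block*.

An instance is specified by a set $H$ of *marked* edges between $L$ and $R_1$. We require $H$ to be *admissible*: each block contains at most one marked edge, and each cluster meets at most $2qs$ marked edges. An edge has length $4+s\psi+\chi$, as follows.

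| Type | Description | Length | $\psi$ | $\chi$ |
|---|---|---|---|---|
| short | inside a cluster | $4$ | $0$ | $0$ |
| marked | in $H$ | $s+3$ | $1$ | $-1$ |
| plain | any other cross edge | $s+4$ | $1$ | $0$ |
| long | between two clusters of one side | $2s+6$ | $2$ | $2$ |

This is a metric. In a triangle without a short edge, any two lengths add up to at least $2s+6$. In a triangle with a short edge, the other two lengths differ by at most one.

The pattern $\psi$ is taken from the example in [6]. We add the marks to create traps that level moves cannot leave. The unmarked part $R_0$ keeps moves toward these traps available, whatever the orientation of the edges.

A *stretch* is a maximal subpath of a tour inside a cluster. A tour is *clustered* if every cluster forms one stretch and the stretches alternate between the sides. Such a tour has length at most $4m+2Ks$, so $\phi^*\le5m$.

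Let $S,M,U,\Lambda$ be the numbers of short, marked, plain and long edges of a tour, and define
$$\Phi=M-U-2\Lambda .$$
We extend $\psi$ and $\chi$ to tours by summation. A *cancellation* is a move that replaces two edges of one block by two short edges.

**Lemma 1** *A move that does not increase the length is of one of three kinds: it decreases $\Lambda$; it is a cancellation; or it preserves $S$ and $\Lambda$ and shortens the tour by the increase in $M$. Such a move does not decrease $\Phi$. If it adds two edges of one block, then it removes two edges of that block. Finally, a strictly decreasing path has at most $10m$ moves.*

**Proof:** A tour has an even number of cross edges, so a move changes $\psi$ by an even number. It changes $\chi$ by at most $6$. Hence $\phi$ and $4\psi+\chi$ change in the same direction. The latter is an integer in $[0,10m]$, which proves the last claim.

Now take a move that does not increase the length, and hence does not increase $\psi$.

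- Suppose the number of cross edges is unchanged. Then $\Lambda$ does not increase. If $\Lambda$ is unchanged, the move is of the third kind and $M-U$ does not fall. Otherwise at most one cross edge is replaced, and $M-U$ falls by at most $2$.
- Suppose the number of cross edges rises by two. The removed edges cannot both be short, so $\Lambda$ decreases. Again $M-U$ falls by at most $2$.
- Suppose it falls by two. Both added edges are short, since $4+(2s+6)>2(s+4)$. So the move is a cancellation. At most one removed edge is marked, and $M-U$ does not fall.

In every case $\Phi$ does not decrease. If the two added edges lie in one block, then the removed edges either lie in that block or are both short. The second possibility would increase the length. $\square$

Call a tour *trapped* if $\Phi\ge m/10$. By Lemma 1, only-down paths from a trapped tour contain only trapped tours. These have $M\ge m/10$, so
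$$\phi\ \ge\ \frac{sm}{10}\ \ge\ \frac{s}{50}\,\phi^*\ \ge\ \frac{\sqrt m}{71q}\,\phi^*.\tag{2}$$

We shall need three properties of $H$, and some terms to state them. In a clustered tour, each cluster has two *end cities*. The *outline* of the tour is the cyclic list of its $4K$ end cities. For each outline, fix at least $K/12$ disjoint triples $(A',Z,A'')$ of consecutive clusters with $Z\subset R_0$. This is possible because each of the $K/4$ such triples meets at most two others.

A triple *serves* a cluster $Y\subset R_1$ if $Y$ is joined to both $A'$ and $A''$ by marked edges containing no end city. The cluster $Y$ is *flexible* if at least 13 of the fixed triples serve it. The properties are:

- **(H1)** Any sets $X\subset L$ and $Y\subset R_1$, each of at least $\eta m/2$ cities, are joined by at least $g$ marked edges.
- **(H2)** Each cluster of $R_1$, with any two of its cities deleted, meets at least $qs/4$ marked edges.
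- **(H3)** In each clustered tour, fewer than $qs/20$ clusters of $R_1$ are inflexible.

Let $\nu$ be the probability distribution on admissible sets with $\nu(H)$ proportional to $p^{|H|}$.

**Lemma 2** *Under $\nu$, (H1) fails with probability at most $q^{-m}$, and all three properties hold with probability at least $1/2$.*

**Proof:** First drop the limit of $2qs$ marked edges per cluster. The blocks between $L$ and $R_1$ are then independent. Each contains a marked edge with probability $1/(q+1)$, in a uniform position. By the Chernoff bound, the limit is violated with probability at most $2Ke^{-qs/3}\le1/2$. Restoring the limit therefore at most doubles any probability. We work in the independent model, using the fact that a sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

In (H1) the mean is at least $(p/2)(\eta m/2)^2=2g$. So (H1) fails with probability at most $2^me^{-g/4}\le q^{-m}/2$.

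In (H2) the mean is at least $qs/2$. So (H2) fails with probability at most $m^2e^{-qs/16}$.

For (H3), fix one of the at most $m^{4K}$ outlines. A block between $L$ and $R_1$ has a marked edge avoiding the end cities with probability at least $1/(2q)$. The number of triples serving a given $Y$ is thus binomial, with mean at least $K/(48q^2)=s/48$. Hence $Y$ is inflexible with probability at most $e^{-s/384}$, independently for different $Y$. So (H3) fails with probability at most
$$m^{4K}\,2^K\exp(-qs^2/7680).$$
Since $q\le\sqrt s$ and $m\le2s^3$, the last two failure probabilities tend to zero as $q_0$ grows. $\square$

A *crossing move* removes one long edge from each side. It shortens the tour by $2s+4$ plus the number of marked edges it adds. A *marking move* replaces two plain edges by two cross edges, at least one of them marked. Both kinds of move decrease the length and increase $\Phi$.

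**Lemma 3**

*(a) If $\Lambda\ge\gamma m$ and $S\le\gamma m/2$, then each side has at least $\gamma m/4$ long edges. Hence there are at least $(\gamma m/4)^2$ crossing moves.*

*(b) If $S+\Lambda\le m/100$, then at least $m/9$ plain edges run from $L$ to $R$, and at least $m/9$ from $R$ to $L$. If moreover (H1) holds and the tour is not trapped, there are at least $g$ marking moves.*

**Proof:** The two sides have equally many cities, so they contain equally many tour edges. Their numbers of long edges thus differ by at most $S$, which gives (a).

In (b), all but $m/100$ of the $m/8$ cities of $R_0$ are entered by a cross edge, and such an edge is plain. The same holds for the edges leaving these cities. This gives the first claim.

If the tour is not trapped, then $M+U\ge0.99m$ and $M-U<0.12m$, so $U>0.43m$. At most $m/4$ edges meet $R_0$. Reversing the orientation if necessary, at least $0.09m$ cities of $R_1$ are therefore entered by plain edges. So are at least $m/9$ cities of $L$. By (H1), at least $g$ marked edges $xy$ join these two sets. Exchanging the edges that enter $x$ and $y$ is a marking move, and these moves are distinct. $\square$

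### 2.2 Random-start local search

Call a move *early* if $\Lambda\ge\gamma m$ before it is made, and *late* otherwise. By Lemma 1, all early moves precede all late ones. We show that a descent is unlikely to create many short edges before it is trapped.

We use twice the following union bound. If each of at most $k$ successive events has conditional probability at most $\varepsilon\le1$ given the past, then at least $j$ of them occur with probability at most $2^k\varepsilon^j$.

**Lemma 4** *Draw $H$ from $\nu$, and run rule (i) or (ii) from an independent uniformly random tour. The final tour is trapped with probability at least $1-q^{-\eta m/2}$.*

**Proof:** *Step 1: flags.* Given a tour or part of one, call a city $y$ *risky* for $x$ if its cluster equals that of $x$, or is joined to that of $x$ by a tour edge or a marked edge. The number of cities risky for $x$ is at most
$$s(1+2s+2qs)\le 2m/q.\tag{3}$$

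Expose the initial tour one edge at a time. *Flag* the edge $x\to y$ if $y$ is risky for $x$, given the edges exposed before it. In particular, all initial short edges are flagged. While at least $\eta m$ cities remain, the next edge is flagged with probability at most $2/(\eta q)$. Hence, for every admissible $H$,
$$P(\text{more than }3\eta m\text{ initial flags})\le2^m\big(2/(\eta q)\big)^{\eta m}.\tag{4}$$

During the descent, flag each newly added plain edge whose block contains a marked edge or an edge of the tour before the move. A flag disappears when its edge is removed.

Every cancellation removes a flagged edge. Indeed, if one of the two edges is marked, the other is flagged. If both are plain, the one exposed or added later is flagged. If they were added together, both are flagged, by Lemma 1.

*Step 2: bad moves.* An early move is *bad* if it adds a flagged edge, or if it adds a short edge without removing a flagged edge. A late move is *bad* if it adds a flagged edge without decreasing $\Lambda$.

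Suppose there were at most $3\eta m$ initial flags and at most $2\eta m$ bad moves so far. We claim that the current tour satisfies
$$S\le\gamma m/2\ \text{ if }\Lambda\ge\gamma m,\qquad\quad S+\Lambda\le m/100\ \text{ otherwise.}\tag{5}$$
In the first case all moves were early, and at most $7\eta m$ flags were ever placed. So at most $9\eta m$ moves added a short edge, and $S\le21\eta m\le\gamma m/2$.

In the second case, at most $\gamma m$ late moves decreased $\Lambda$, so at most $7\eta m+2\gamma m$ flags were placed. A move that increases $S$ is bad, or removes a flagged edge, or is a late move decreasing $\Lambda$. Hence $S\le21\eta m+6\gamma m\le7\gamma m$, and $S+\Lambda\le8\gamma m=m/100$. This proves (5).

Under rule (i), while (5) holds, each early move gains at least $2s+4$, by Lemma 3(a). From the table of lengths, such a move is a crossing move or replaces two long edges by two short ones. Thus no early move adds a long edge. A move of the second type removes two initial edges joining the same two clusters. One of them is flagged, so the move is not bad.

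Under rule (i), *excuse* an early move that removes a long edge meeting $R_1$ when fewer than $\eta m$ such edges remain. As no long edge is added, at most $\eta m$ moves are excused. Under rule (ii), no move is excused. Call a move *counted* if it is bad and not excused. By induction, (5) holds as long as there were at most $3\eta m$ initial flags and fewer than $\eta m$ counted moves.

*Step 3: what the descent reveals.* A block is *known* at time $t$ if it contains an edge of a tour visited up to that time. By Lemma 1, at most $21m$ blocks are ever known. The history $\mathcal F_t$ consists of the tours visited, the orders used so far, and the restriction of $H$ to the known blocks. It determines the flags and the counted moves up to time $t$.

For any set $J$ of edges in unknown blocks,
$$P(J\subset H\mid\mathcal F_t)\le p^{|J|}.\tag{6}$$
To see this, let $H\supset J$ be compatible with the history, and replace it by the admissible set $H\setminus J$. The gain of each move made is unchanged, and the gain of each competing move does not increase. Both rules therefore make the same choices, so $H\setminus J$ is also compatible. This map is injective and $\nu(H)=p^{|J|}\nu(H\setminus J)$, which gives (6).

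Let $\mathcal B$ be the set of improving moves at time $t$ that add a marked edge $e$ and a plain edge $f$ which would be flagged. We count them in three groups.

- At most $42m$ of these moves have $e$ in a known block.
- At most $42ms^2$ moves add an edge $f$ of a known block. By (6), the expected number of them whose other new edge is marked and lies in an unknown block is at most $42ms^2p$.
- If both blocks are unknown, they are distinct by Lemma 1, and the block of $f$ must contain a marked edge. By (6), the expected number of such moves is at most $2d\,s^2p^2\le2m$.

Therefore
$$E\big[\,|\mathcal B|\ \big|\ \mathcal F_t\big]\le86m.\tag{7}$$

*Step 4: counted moves are rare.* Call the time $t$ *regular* if the tour is not trapped, there were at most $3\eta m$ initial flags, fewer than $\eta m$ moves have been counted, and $P(\text{(H1) fails}\mid\mathcal F_t)\le1/q$. We claim that at a regular time
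$$P(\text{the next move is counted}\mid\mathcal F_t)\le C/q,\tag{8}$$
with $C$ an absolute constant.

An early move under rule (ii) is uniform in a set containing all crossing moves. The same holds under rule (i) when the largest gain is $2s+4$, that is, when the move adds two plain edges. A bad move joins some city to a city risky for it, so by (3) at most $2m^2/q$ moves are bad. These cases contribute at most $32/(\gamma^2q)$ to (8).

A crossing move that adds two marked edges is not bad. So two cases remain.

- *The move is early, made under rule (i), and adds one marked and one flagged edge.* It removes a long edge meeting $R_1$. As it is not excused, at least $\eta m$ such edges are present. For one orientation, at least $\eta m/2$ cities of $R_1$ are then entered by long edges, and so are at least $\gamma m/4$ cities of $L$. Let $\mathcal G$ be the set of crossing moves that add a marked edge. Under (H1), $|\mathcal G|\ge g$.
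- *The move is late.* It is improving, preserves $\Lambda$, and adds a plain edge. By Lemma 1, it is a marking move of gain one. Let $\mathcal G$ be the set of marking moves. Under (H1), $|\mathcal G|\ge g$ by Lemma 3(b).

In both cases the move made belongs to $\mathcal B\cap\mathcal G$, and no move of $\mathcal G$ has a smaller gain. It must therefore be the first element of $\mathcal G$ in the fresh random order. Given $H$ and $\mathcal F_t$, this has probability at most $|\mathcal B|/g$ when (H1) holds. By (7), these cases contribute at most $1/q+86m/g$. This proves (8).

*Step 5: conclusion.* Discard the following four events:

- (H1) fails.
- There are more than $3\eta m$ initial flags.
- $P(\text{(H1) fails}\mid\mathcal F_t)>1/q$ for some $t\le10m$.
- At least $\eta m$ counted moves are made at regular times.

By Lemma 2, (4), Markov's inequality and (8), their total probability is at most
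$$q^{-m}+2^m\big(2/(\eta q)\big)^{\eta m}+(10m+1)q^{1-m}+2^{10m}(C/q)^{\eta m}\le q^{-\eta m/2}.$$
Outside these events, induction shows that every time before trapping is regular. At such a time, (5) and Lemma 3 provide an improving move. So the descent cannot stop before it is trapped. $\square$

Under rule (iii) the number of moves is unbounded, and the descent may visit every block. We use a different argument, based on the fact that level moves quickly separate edges that share a block.

**Lemma 5** *If $H$ is admissible and satisfies (H1), then rule (iii), run from a uniformly random tour, reaches a trapped tour with probability at least $1-q^{-\eta m/2}$.*

**Proof:** Fix an initial tour with $S\le3\eta m$. Let $D$ count the early moves that increase $S$, together with the late cancellations. Stop when the tour is trapped or $D\ge\eta m$. Until then, $S\le5\eta m$ if $\Lambda\ge\gamma m$, and $S\le5\eta m+2\gamma m$ otherwise. So (5) holds.

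Let $\Pi$ be the number of pairs of tour edges lying in a common block, and put
$$V=D\log q-\Phi+\lambda\Pi,\qquad\lambda=80q/m .$$
A block contains at most $2s$ tour edges. Hence $\Pi\le ms$, and the numbers $\Pi^+$ and $\Pi^-$ of pairs created and destroyed by a move are at most $4s$. In particular $\lambda\Pi^\pm\le1/10$.

Call a move *allowed* if it does not increase the length, and let $\Delta$ denote the change it causes. We have $\Delta\Phi\ge0$. Using $e^x\le1+2x$ for $0\le x\le1/10$, and $1-e^{-x}\ge\frac12\min(x,1)$ for $x\ge0$, we get
$$
\begin{aligned}
e^{\Delta V}-1&\le2q\,\Delta D+2\lambda\Pi^+-\big(1-e^{-\Delta\Phi-\lambda\Pi^-}\big)\\
&\le2q\,\Delta D+2\lambda\Pi^+-\tfrac14\lambda\Pi^--\tfrac14\mathbf 1_{\{\Delta\Phi>0\}}.
\end{aligned}\tag{9}
$$

We sum (9) over the allowed moves. For one move, $\Pi^+$ is at most the number of pairs formed by an added edge and an edge of the old tour in the same block. By Lemma 1, this remains true when both added edges lie in one block. Thus $\sum\Pi^+\le2ms^2$, and the second term sums to at most $160m/q$.

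If $\Lambda\ge\gamma m$, we use that at most $ms$ moves add a short edge. By Lemma 3(a), the sum is at most
$$2qms+160m/q-\tfrac14(\gamma m/4)^2<0 .$$

If $\Lambda<\gamma m$, there are at most $\Pi$ cancellations. Each pair counted by $\Pi$ contains a plain edge. Exchanging this edge with a non-adjacent plain edge of the opposite direction is allowed and destroys the pair. By Lemma 3(b), $\sum\Pi^-\ge\Pi m/10$, and the sum is at most
$$2q\Pi+160m/q-2q\Pi-g/4<0 .$$

Rule (iii) chooses uniformly among the allowed moves, so the stopped process $e^V$ is a supermartingale. Initially $V\le2m+80qs\le3m$, while $D\ge\eta m$ implies $V\ge\eta m\log q-m$. The process therefore stops with $D\ge\eta m$ with probability at most $e^{4m}q^{-\eta m}$.

It does stop almost surely, because until then each move increases the bounded, non-decreasing integer $\Phi$ with probability at least $1/d$. Adding the bound (4) for the initial tour completes the proof. $\square$

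### 2.3 Simulated annealing

We first show that the traps are shallow and narrow.

**Lemma 6** *Assume (H2) and (H3). From every non-optimal tour $\omega$, a shorter tour can be reached in at most 10 moves, through tours of length at most $\phi(\omega)+8$.*

**Proof:** *Tours that are not clustered.* If a cluster has at least two stretches, we can *merge* there by exchanging two edges that leave it. A merge decreases $\psi$, unless it replaces two cross edges by a short edge and a long edge on the opposite side. In that case it adds at most $4$ to the length. There are three situations.

1. Both sides have a long edge. A crossing move decreases $\psi$.
2. Exactly one side has a long edge. That side has fewer short edges than the other, and hence more than $K$ stretches. A merge there decreases $\psi$ or leads to situation 1.
3. There is no long edge. As the tour is not clustered, some cluster has two stretches. A merge decreases $\psi$ or leads to situation 2.

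So after at most two moves, of total cost at most $8$, we can make a move that gains at least $2s-6>8$.

*Clustered tours.* Such a tour has length $5m-M$, so we must increase $M$.

One move can replace an end city of a cluster by any non-end city of it, leaving the other end in place. Indeed, if the tour runs $x,v_1,\dots,v_s$ through the cluster, exchange the edges $xv_1$ and $v_iv_{i+1}$, where $1<i<s$.

Let $Y\subset R_1$ be a cluster with a plain tour edge $e$. Let $A\subset L$ be a cluster that is not next to $Y$ in the tour. Let $ya$ be a marked edge between them, with $y$ not an end city. We *link* $Y$ to $A$ as follows.

1. Orient the tour so that $e$ enters $Y$, and exchange $e$ with the edge $f$ entering $A$. This joins $Y$ to $A$.
2. If $a$ is the end city on the other cross edge of $A$, replace it by a non-end city.
3. Make $y$ and $a$ the end cities on the edge joining $Y$ to $A$.

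A link takes at most four moves, and at most three if $a$ was not an end city. All intermediate tours are clustered, and only $Y$ and $A$ change their end cities. The only original cross edges removed are $e$, $f$ and, if step 2 is used, the other cross edge of $A$.

Now suppose that some cluster $B\subset R_1$ has a plain tour edge. Since $qs/4>2+2qs/20$, properties (H2) and (H3) allow us to link $B$ to a cluster $A$ whose two neighbors are each flexible or contained in $R_0$. The number of marked tour edges at $B$ rises by one. It falls by at most one at each former neighbor of $A$, and at no other cluster of $R_1$.

We repair each such loss in turn. The affected cluster $Y$ was flexible in the original tour, still has its original end cities, and now has a plain edge $e$. The earlier links, of which there are at most two, removed cross edges at no more than ten clusters. So one of the 13 triples $(A',Z,A'')$ serving $Y$ contains none of these clusters and no current neighbor of $Y$.

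Orient the tour so that $e$ enters $Y$, and link $Y$ to whichever of $A',A''$ is entered from $Z$. This takes at most three moves and adds a marked edge at $Y$. It removes no existing marked edge, because $Z\subset R_0$.

After at most $4+3+3$ moves $M$ has increased, and it was never more than $2$ below its initial value.

We have now shortened every tour except the clustered tours with no plain edge at $R_1$. These all have the same length, so they are the optimal tours. $\square$

The next lemma holds for any problem. It combines known ideas: the use of short improving paths in annealing for matchings [8, 11], the canonical path method [8], and the weighted $L^2$ estimates of Holley and Stroock [5].

**Lemma 7** *Let $\phi$ be integer valued with span $h$, and let the neighborhood graph be undirected and $d$-regular. Suppose that from every non-optimal $\omega$ a better solution can be reached in at most $k$ moves, through values at most $\phi(\omega)+u$. Put $b=(d+1)^k$. For $N\ge2(4b)^c$, the probability that $\mathcal{SA}$ has not succeeded after $N$ attempts is at most*
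$$(N+1)^{h/(2c)}\exp\Big(-\frac{N(N+1)^{-u/c}}{8kbd}\Big).\tag{10}$$

**Proof:** Normalize $\min\phi=0$. Put $\theta_t=(t+1)^{-1/c}$ and $w_t(\omega)=\theta_t^{\phi(\omega)}$. Let $Q_t$ be the transition matrix of attempt $t$, restricted to the set $\Omega'$ of non-optimal solutions. It is self-adjoint on $\ell^2(w_t)$ and has nonnegative entries. Its norm is therefore its largest eigenvalue, which is at most one. For a function $f$ vanishing outside $\Omega'$,
$$\mathcal E(f):=\langle f,(I-Q_t)f\rangle=\frac1d\sum_{\{x,y\}}\min\big(w_t(x),w_t(y)\big)\big(f(x)-f(y)\big)^2,$$
where the sum is over pairs of neighbors in $\Omega$.

For each $\omega\in\Omega'$, fix a simple path as in the hypothesis, ending at $\omega^+$. At most $b$ solutions lie within $k$ moves of a given one. So if $\theta_t\le1/(4b)$, then
$$\sum_{\omega\in\Omega'}w_t(\omega)f(\omega^+)^2\le\theta_tb\,\|f\|^2\le\tfrac14\|f\|^2 .$$
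Each pair of neighbors lies on at most $b$ of the paths. The triangle inequality, followed by Cauchy–Schwarz along each path, gives
$$\tfrac14\|f\|^2\le\sum_{\omega\in\Omega'}w_t(\omega)\big(f(\omega)-f(\omega^+)\big)^2\le kbd\,\theta_t^{-u}\,\mathcal E(f).$$
Hence $\|Q_t\|\le1-\theta_N^u/(4kbd)$ for $N/2\le t\le N$.

Let $v_t(\omega)$ be the probability of being at $\omega$ after $t$ attempts without having succeeded, and let $I_t=\sum_\omega v_t(\omega)^2/w_t(\omega)$. Then $I_0\le1/n$. Self-adjointness gives $v_t/w_t=Q_t(v_{t-1}/w_t)$, so
$$I_t\le\|Q_t\|^2(\theta_{t-1}/\theta_t)^hI_{t-1}.$$
Since $w_N\le1$, the probability of failure is at most $\sqrt{nI_N}\le\theta_N^{-h/2}\prod_{t\le N}\|Q_t\|$. This gives (10). $\square$

### 2.4 Comparison

**Theorem 1** *There are absolute constants $q_0$ and $\delta>0$ such that, for every even $q\ge q_0$ and every integer $s\ge q^2$, some metric instance on $m=2q^2s^2$ cities, with integer lengths at most $2s+6$, has the following properties.*

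*(a) Under each of the rules (i), (ii) and (iii), and for every $k$,*
$$P\Big(k\text{ random-start descents visit a tour shorter than }\frac{\sqrt m}{71q}\,\phi^*\Big)\le k\,q^{-\delta m}.\tag{11}$$
*The bound remains true if each descent under rule (i) or (ii) is continued from its local minimum along the best possible only-down path.*

*(b) For every $c\ge16$ and every $N\ge m^{21c}$,*
$$P(\mathcal{SA}\text{ succeeds in less than }N\text{ steps})\ge1-\exp(-N^{1/3}).\tag{12}$$

**Proof:** Take $\delta=\eta/4$. Fix rule (i) or (ii), and consider the sets $H$ for which a descent ends untrapped with probability greater than $q^{-\delta m}$. By Lemma 4 and Markov's inequality, they have $\nu$-measure at most $q^{-\delta m}$. By Lemma 2, some admissible $H$ avoids both exceptional families and satisfies (H1)–(H3). Lemma 5 covers rule (iii) for this $H$. All tours on an only-down path through a trapped tour satisfy (2), which proves (a).

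By Lemma 6, Lemma 7 applies with path length $10$ and $u=8$. Here $d+1\le m^2/2$, $b\le m^{20}/1024$ and $h\le m^2$. For $c\ge16$ and $N'\ge m^{20c}$ attempts, the bound (10) is at most
$$\exp\big(m^2\log(N'+1)-\sqrt{N'}/m^{22}\big)\le\exp\big(-(N')^{2/5}\big).$$
In less than $N\ge m^{21c}$ steps the algorithm makes at least $N/2$ attempts, and (12) follows. $\square$

**Corollary 1** *Fix $c\ge16$ and one of the rules (i) and (ii).*

*(a) For infinitely many $m$ there is a metric instance on which, with probability tending to one, $\mathcal{SA}$ finds an optimal tour in polynomial time, while the best of $e^{\Omega(m)}$ random-start descents has length $\Omega(\sqrt m)\,\phi^*$. The order $\sqrt m$ is the largest possible.*

*(b) For infinitely many $m$ there is a metric instance with*
$$n^{\delta/7}\le N_0\le n^{c+1},$$
*on which $\mathcal{SA}$ is strictly more likely than $\mathcal{RRS}$ to succeed in less than $N$ steps whenever $m^{21c}\le N\le n^{\delta/7}$.*

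**Proof:** For (a), take $q=q_0$ and $k=\lfloor q^{\delta m/2}\rfloor$, and let $s$ grow. The order $\sqrt m$ cannot be exceeded, by (1).

For (b), take $s=q^2$ and let $q$ grow. Then $m=2q^6$, and eventually $q^{\delta m}=(m/2)^{\delta m/6}\ge2n^{\delta/7}$. In $N$ steps $\mathcal{RRS}$ starts at most $N$ descents. For $N$ in the stated range, its probability of success is thus at most $1/2$ by (11), while that of $\mathcal{SA}$ exceeds $1/2$ by (12).

The upper bound is the argument of [7] made quantitative. A start and its descent cost at most $r+(h+1)d\le m^4$ steps, and each start is optimal with probability at least $1/n$. So for $N\ge n^{c+1}$, $\mathcal{RRS}$ fails with probability at most $\exp(-N/(2m^4n))$.

On the other hand, $\mathcal{SA}$ fails if it starts at a trapped tour and never moves up. Trapped tours exist by the proof of Theorem 1, so this has probability at least
$$\frac1n\prod_{t=1}^N\big(1-(t+1)^{-1/c}\big)\ge\frac1n\exp\big(-C_cN^{1-1/c}\big),$$
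where $C_c$ depends only on $c$. Once $m$ is large, this exceeds the bound for $\mathcal{RRS}$ for all $N\ge n^{c+1}$. $\square$

Thus, for polynomially bounded integer lengths and fixed $c\ge16$, the estimate $\log N_0=O(m\log m)$ that follows from the method of [7] has the right order on the metric traveling salesman problem. We have not optimized the constants, and we do not determine the best exponent of $n$. The proofs also do not cover a fixed scanning order or Euclidean instances.

## References

[1] B. Chandra, H. Karloff and C. Tovey. 1999. New results on the old $k$-opt algorithm for the traveling salesman problem, *SIAM J. Comput.*, 28, 1998–2029.

[2] Z. Chen, D. Mikulincer, D. Reichman and A.S. Wein. 2023. Time lower bounds for the Metropolis process and simulated annealing, arXiv:2312.13554.

[3] A.G. Ferreira and J. Žerovnik. 1993. Bounding the probability of success of stochastic methods for global optimization, *Comput. Math. Appl.*, 25, 1–8.

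[4] B. Hajek. 1988. Cooling schedules for optimal annealing, *Math. Oper. Res.*, 13, 311–329.

[5] R. Holley and D. Stroock. 1988. Simulated annealing via Sobolev inequalities, *Comm. Math. Phys.*, 115, 553–569.

[6] S. Hougardy, F. Zaiser and X. Zhong. 2020. The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem, *Oper. Res. Lett.*, 48, 401–404; arXiv:1909.12025.

[7] P. Jaillet. 1986. On the convergence of simulated annealing and random-start local search algorithms for combinatorial optimization problems, working paper CERMA-86-12-3, ENPC, Paris.

[8] M. Jerrum and A. Sinclair. 1989. Approximating the permanent, *SIAM J. Comput.*, 18, 1149–1178.

[9] K. Meer. 2007. Simulated annealing versus Metropolis for a TSP instance, *Inform. Process. Lett.*, 104, 216–219.

[10] J. Plesník. 1987. Bad examples of the metric traveling salesman problem for the 2-change heuristic, *Acta Math. Univ. Comenianae*, 48–49, 203–207.

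[11] G.H. Sasaki and B. Hajek. 1988. The time complexity of maximum matching by simulated annealing, *J. ACM*, 35, 387–403.

[12] I. Wegener. 2004. Simulated annealing beats Metropolis in combinatorial optimization, *Electronic Colloquium on Computational Complexity*, report TR04-089.
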